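\documentclass[journal]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}

\begin{document}

\title{On the Convex \L ukasiewicz Fragment:\\ A Proof without Polyhedra}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Giannini, Diligenti, Gori and Maggini showed that a propositional \L ukasiewicz formula defines a convex function on the unit cube exactly when it is equivalent to a formula built from literals and constants by strong conjunction and weak disjunction. The dual statement holds for concave functions. We give a short, self-contained proof of both statements. The structure theorem for convex piecewise linear functions, on which the original proof depends, is replaced by a minimal choice from a finite list and one inequality on a segment.
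\end{abstract}

\section{Introduction}
\label{sec:intro}

\IEEEPARstart{A}{logical} rule can be imposed on a learner by penalizing the distance of its truth value from $1$. It is then natural to ask which rules give convex penalties. For \L ukasiewicz logic the answer was found by Giannini, Diligenti, Gori and Maggini \cite[Proposition~1]{ggdm}. Up to equivalence, the formulas with a concave truth function are those built from literals and constants by $\wedge$ and $\oplus$. The formulas with a convex truth function are those built by $\otimes$ and $\vee$.

The substance of this result is that concavity, a semantic property, forces a syntactic form. The original proof obtains the decisive step from a theorem of polyhedral convexity. Here we argue from the definitions. A truth function $f$ agrees at each point with some member of a finite list of affine functions with integer coefficients. Make the list minimal. Each member is then the only one that agrees with $f$ at some point, and hence also at nearby points. If $f$ is concave, this forces the member to lie above $f$ everywhere. So $f$ is the minimum of the list, and each member is nonnegative and can be read as a clause.

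Section~\ref{sec:learning} recalls what the result is used for, and Section~\ref{sec:related} discusses earlier arguments and what we take from them. Section~\ref{sec:fragment} contains the definitions, the statements and a comparison of the proofs. Section~\ref{sec:conclusions} concludes, and the Appendix gives the proofs in full.

\section{Constraints and Convexity}
\label{sec:learning}

In the learning schemes of \cite{ggdm}, a rule with truth function $f$ becomes a constraint $1-f(x)\leq\xi$, where $x$ collects the truth values of the atoms and $\xi$ is a slack variable. This constraint is convex when $f$ is concave. If $f$ is the minimum of a finite set $P$ of affine functions, it is simply the linear system
\[
1-p(x)\leq\xi\qquad(p\in P).
\]
Thus rules written with $\wedge$ and $\oplus$ over literals fit into a quadratic program. The characterization says that writing rules in this way loses no formula with a concave truth function.

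\section{Related Works}
\label{sec:related}

The fragments were developed for learning in \cite{ecml,aaai,ggdm}. The proof in \cite{ggdm} first checks that the connectives of each fragment preserve concavity or convexity. For the converse, it cites from \cite{rw} the theorem that a convex piecewise linear function is a maximum of finitely many affine functions, and then turns each affine function into a formula. We keep the first and last steps, in condensed form; the translation into clauses in our proof is theirs. The easy direction also appears in work on satisfiability, where conjunctions of clauses are called \emph{simple clausal forms}; see \cite[Section~3]{hmv} and the references there.

The representation of piecewise linear functions by their affine pieces is classical. Rockafellar and Wets \cite[Theorem~2.49 and Lemma~2.50]{rw} treat the convex case by showing that a convex finite union of polyhedra is a polyhedron. Ovchinnikov \cite{ovch} obtains a max--min representation for functions that need not be convex, using the regions of a hyperplane arrangement and their density.

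Discarding superfluous pieces is also a known idea. It underlies the \emph{essentially active} selection functions of Scholtes \cite{scholtes}, and Chen, Garudadri and Rao \cite[Definition~2]{cgr} define linear components through a closed cover of minimum size. The inequality we use is the usual reason why a local maximum of a concave function is global. Our contribution is to combine these two elementary devices so that the characterization follows with no decomposition of the cube.

\section{The Convex \L ukasiewicz Fragment}
\label{sec:fragment}

\subsection{Formulas and Truth Functions}

Formulas are built from variables and the constants $0,1$ by the following connectives, interpreted on $[0,1]$:
\[
\begin{aligned}
s\otimes t&=\max\{0,s+t-1\}, & s\wedge t&=\min\{s,t\},\\
s\oplus t&=\min\{1,s+t\}, & s\vee t&=\max\{s,t\},\\
s\rightarrow t&=\min\{1,1-s+t\}, & \neg s&=1-s.
\end{aligned}
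\]
A formula $\varphi$ with variables among $x_1,\ldots,x_n$ defines a \emph{truth function} $f_\varphi:[0,1]^n\to[0,1]$. Two formulas are \emph{equivalent} if they have the same value under every assignment. Adding unused variables affects neither concavity nor convexity.

\begin{definition}
A \emph{list} for $f:[0,1]^n\to[0,1]$ is a finite set $P$ of affine functions with integer coefficients, including the constant term, such that
\[
f(x)\in\{p(x):p\in P\}\qquad\mbox{for every }x\in[0,1]^n.
\]
We call $f$ a \emph{McNaughton function} if it is continuous and has a list.
\end{definition}

This is the definition used in \cite{ggdm}. It makes no assumption on the shape of the sets where $f$ agrees with the members of $P$. The next lemma is the easy half of McNaughton's theorem \cite{mcn}. We do not need the other half.

\begin{lemma}\label{lem:list}
Every truth function is a McNaughton function.
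\end{lemma}
\begin{proof}
See the Appendix.
\end{proof}

\subsection{Concave and Convex McNaughton Functions}

A \emph{literal} is a variable or its negation. A \emph{clause} is a finite $\oplus$-sum of literals and copies of $1$. Repetitions are allowed, and the empty clause is $0$.

\begin{definition}
The \emph{concave fragment} $(\wedge,\oplus)^*$ consists of the formulas equivalent to one built from literals and constants by $\wedge$ and $\oplus$. The \emph{convex fragment} $(\otimes,\vee)^*$ is defined in the same way with $\otimes$ and $\vee$.
\end{definition}

In \cite{ggdm} each fragment is given only one constant as a generator. The fragments are the same, because $x\oplus\neg x$ is equivalent to $1$ and $x\otimes\neg x$ to $0$.

\begin{proposition}[Giannini, Diligenti, Gori and Maggini]\label{prop:main}
For every formula $\varphi$ with variables among $x_1,\ldots,x_n$:
\begin{enumerate}
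\item $\varphi\in(\wedge,\oplus)^*$ exactly when $f_\varphi$ is concave on $[0,1]^n$;
\item $\varphi\in(\otimes,\vee)^*$ exactly when $f_\varphi$ is convex on $[0,1]^n$.
\end{enumerate}
Moreover, every concave McNaughton function is the truth function of a finite $\wedge$-conjunction of clauses.
\end{proposition}
\begin{proof}
See the Appendix.
\end{proof}

\subsection{Notes on the Proof}

The proof produces one clause for each member of a minimal list. The following example shows why the list has to be reduced first.

\begin{example}[Closeness of Two Truth Values]
The formula $\neg((x\otimes\neg y)\oplus(\neg x\otimes y))$ has the concave truth function $f=1-|x-y|$. Taking both branches of each binary connective gives the list
\[
\{\,0,\;1,\;1-x+y,\;1+x-y\,\}.
\]
Each of the four members agrees with $f$ somewhere, yet their minimum is identically $0$. The last two form a minimal list. Writing them as $(1-x)+y$ and $x+(1-y)$, we read off the equivalent formula $(\neg x\oplus y)\wedge(x\oplus\neg y)$.
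\end{example}

To derive the proposition from the theorem in \cite{rw}, one needs the polyhedral argument behind that theorem and two further verifications. The pointwise definition of a McNaughton function must be converted into a polyhedral decomposition, and the affine functions supplied by the theorem must be shown to admit integer coefficients. None of this arises in our proof, which never leaves the given list.

The shortest other route we know is the standard argument by regions, specialized to a concave $f$. It has four steps:
\begin{enumerate}
\item[(a)] cut the cube along the hyperplanes $p=q$, for distinct $p,q\in P$, and show that $f$ equals a single member of $P$ on each open region;
\item[(b)] show by concavity that each such member lies above $f$;
\item[(c)] show that the union of the regions is dense;
\item[(d)] extend the equality between $f$ and the minimum of these members from the regions to the whole cube.
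\end{enumerate}
We retain only the inequality in (b). Minimality supplies a point at which to apply it, which replaces (a). Steps (c) and (d) disappear, because a minimal list is still a list and so already accounts for every point of the cube.

\section{Conclusions}
\label{sec:conclusions}

The characterization of the concave and convex fragments needs only two properties of a truth function $f:[0,1]^n\to[0,1]$: it is continuous, and it has a list. When $f$ is concave, any minimal list is, after a change of notation, an equivalent conjunction of clauses. The same list gives the linear constraints of Section~\ref{sec:learning}.

\appendices
\section{}

\begin{proof}[{\bf Proof of Lemma \ref{lem:list}}]
We use induction on the formula. The claim is clear for variables and constants. Each connective is continuous, takes values in $[0,1]$, and at each argument returns one of
\[
0,\;\; 1,\;\; s,\;\; t,\;\; 1-s,\;\; s+t,\;\; s+t-1,\;\; 1-s+t.
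\]
Substituting for $s$ and $t$ the members of lists for the immediate subformulas gives a list for the whole formula.
\end{proof}

\begin{proof}[{\bf Proof of Proposition \ref{prop:main}}]
Literals and constants are affine, and sums and minima of concave functions are concave. Hence every formula in $(\wedge,\oplus)^*$ has a concave truth function.

Conversely, let $f$ be a concave McNaughton function. Choose a list $P$ for $f$ that is minimal under inclusion, and let $p\in P$. By minimality there is a point $u\in[0,1]^n$ at which $f$ differs from every member of $P\setminus\{p\}$. Given $y\in[0,1]^n$, continuity shows that these finitely many conditions persist at $z=(1-\lambda)u+\lambda y$ for some small $\lambda\in(0,1)$. Since $P$ is a list, the concave function $g=f-p$ vanishes at both $u$ and $z$. Therefore
\[
0=g(z)\geq(1-\lambda)\,g(u)+\lambda\,g(y)=\lambda\,g(y).
\]
So $f\leq p$ on the cube for every $p\in P$. At each point some member gives equality, and thus $f=\min_{p\in P}p$.

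Now let $p=b+\sum_j a_jx_j\in P$. Put $\ell_j=x_j$ if $a_j\geq0$ and $\ell_j=1-x_j$ otherwise, so that
\[
p=c+|a_1|\,\ell_1+\cdots+|a_n|\,\ell_n
\]
for an integer $c$. At the vertex $v$ of the cube where all $\ell_j$ vanish, $c=p(v)\geq f(v)\geq0$. Hence $p$ is a sum of literals and copies of $1$. Replacing $+$ by $\oplus$ in this sum gives a clause $C_p$ with truth function $\min\{1,p\}$. The formula $\bigwedge_{p\in P}C_p$ therefore has truth function $\min\{1,f\}=f$. This proves the last assertion and, by Lemma~\ref{lem:list}, completes 1).

Finally, negation exchanges concave and convex truth functions, and by the De Morgan laws it exchanges the two fragments. So 2) is 1) applied to $\neg\varphi$.
\end{proof}

\begin{thebibliography}{9}

\bibitem{ggdm}
F.~Giannini, M.~Diligenti, M.~Gori, and M.~Maggini, ``On a convex logic fragment for learning and reasoning,'' \emph{IEEE Transactions on Fuzzy Systems}, 2019; arXiv:1809.06778.

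\bibitem{ecml}
F.~Giannini, M.~Diligenti, M.~Gori, and M.~Maggini, ``Learning \L ukasiewicz logic fragments by quadratic programming,'' in \emph{Proc. ECML PKDD}, 2017, pp.~410--426.

\bibitem{aaai}
F.~Giannini, M.~Diligenti, M.~Gori, and M.~Maggini, ``Characterization of the convex \L ukasiewicz fragment for learning from constraints,'' in \emph{Proc. 32nd AAAI Conference on Artificial Intelligence}, 2018, pp.~3015--3020.

\bibitem{rw}
R.~T. Rockafellar and R.~J.-B. Wets, \emph{Variational Analysis}. Springer, 1998.

\bibitem{hmv}
Z.~Hanikov\'a, F.~Many\`a, and A.~Vidal, ``Algorithmic properties of the MaxSAT problem in MV-algebras,'' arXiv:2611.35932, 2026.

\bibitem{ovch}
S.~Ovchinnikov, ``Max-min representation of piecewise linear functions,'' \emph{Beitr\"age zur Algebra und Geometrie}, vol.~43, no.~1, pp.~297--302, 2002.

\bibitem{scholtes}
S.~Scholtes, \emph{Introduction to Piecewise Differentiable Equations}. Springer, 2012.

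\bibitem{cgr}
K.-L. Chen, H.~Garudadri, and B.~D. Rao, ``Improved bounds on neural complexity for representing piecewise linear functions,'' in \emph{Advances in Neural Information Processing Systems}, 2022; arXiv:2210.07236.

\bibitem{mcn}
R.~McNaughton, ``A theorem about infinite-valued sentential logic,'' \emph{Journal of Symbolic Logic}, vol.~16, no.~1, pp.~1--13, 1951.

\end{thebibliography}

\end{document}
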